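\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thm-restate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Loss}{\mathcal L}

\title{One Square Suffices:\\ Linear Identifiability for JEPAs on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution-matched Joint-Embedding Predictive Architecture (JEPA) pulls
related observations together while holding the law of its output fixed.
\citet{nicollier2026} characterized latent manifolds on which this objective
recovers the latent state up to an orthogonal symmetry.
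Both directions of their proof rest on Ky Fan's variational principle and its
equality case.
We prove the same characterization, under the same hypotheses, by expanding a
single square.
This gives the optimal loss and the equation satisfied by all minimizers at
once, without decomposing the representation.
We also obtain their approximate-recovery bounds, with the same constants, from
one scalar estimate per coordinate.
\end{abstract}

\section{Introduction}

A JEPA is trained to give similar representations to the two members of a
positive pair.
A constant encoder would do this perfectly, so methods such as LeJEPA also
prescribe the distribution of the output \citep{balestriero2025}.
One then wants to know whether the two requirements determine the latent state
behind the observations.

\citet{klindt2026} proved that they do, up to an orthogonal map, for Gaussian
latents with Ornstein--Uhlenbeck pairs.
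\citet{nicollier2026} treated diffusions on embedded manifolds.
Their main result is that orthogonal recovery holds in every \emph{linearly
admissible} world, together with a converse.
Gaussian spaces, spheres and equal-radius flat tori are all admissible.

This note gives a more elementary proof.
Let $T$ be the transition operator and $\rho$ its norm on centered functions.
For a distribution-preserving representation $h$, expanding a square gives
\[
\|Th-\rho h\|^2\le\rho\,\bigl(\Loss(h)-\Loss_\star\bigr),
\]
where $\Loss$ is the alignment loss and $\Loss_\star$ is an explicit constant.
In an admissible world the identity map has loss $\Loss_\star$.
Every minimizer therefore solves $Th=\rho h$, and the solutions are the linear
maps.

The contributions are:
\begin{itemize}
\item A proof of both directions of the characterization from this one
inequality, with no appeal to Ky Fan's principle.
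\item A shorter derivation of the approximate-recovery theorem, in which the
rotation is chosen first and no matrix inequality is needed.
\end{itemize}

\section{Related Work}

\paragraph{Positioning.}
The model, the notion of admissibility and the three theorems below belong to
\citet{nicollier2026}, whose proof is the only one we know for manifold worlds.
Our contribution is the route to these theorems, and its tools are classical.
We retain two short steps from their paper: the comparison of covariances and
supports for a linear map, and the separation of tangent and normal components
in the converse.

\paragraph{Spectral arguments for identifiability.}
The idea that alignment selects slowly varying functions comes from Slow
Feature Analysis \citep{wiskott2002}.
\citet{klindt2026} prove the Gaussian case by expanding each output in Hermite
polynomials.
They also give a Dirichlet-energy proof, restricted to diffeomorphisms and
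infinitesimal noise.
On finite state spaces, \citet[Proposition~1]{balestriero2026} identify
whitened minimizers with leading eigenvectors.
Section~\ref{sec:why} compares our argument with the closest alternatives.

\paragraph{Contractions and canonical correlations.}
The number $\rho$ is the maximal correlation of the positive pair
\citep{gebelein1941,renyi1959}.
Our square is the one familiar from the study of fixed vectors of Hilbert-space
contractions \citep{riesz1943}, applied to $T/\rho$.
For approximate recovery we use the canonical variates of
\citet{hotelling1936} and the Procrustes rotation \citep{schonemann1966}.
The gap estimate in that proof is a coordinatewise form of the one used by
\citet{nicollier2026}, and is akin to the curvature lemma of
\citet[Lemma~4.2]{vu2013}.

\paragraph{Coordinates as eigenfunctions.}
The geometric step of the converse is a weighted version of the computation of
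\citet{takahashi1966}.
Its Gaussian-weighted form is standard for self-shrinkers of mean curvature
flow \citep{colding2012}.

\section{The World and the Learner}

We recall the setting of \citet{nicollier2026}.
We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ for the inner product and norm of scalar or vector-valued functions
in $L^2(p)$.
Operators act componentwise, $z$ also denotes the identity map, and maps that
agree almost everywhere are identified.

\subsection{The World}

\begin{assumption}[World]\label{ass:world}
The following hold throughout.
\begin{enumerate}
\item \textbf{Latent law.}
$\M\subseteq\R^d$ is a connected, properly embedded manifold with the induced
metric.
The probability measure $p$ has a smooth positive density on $\M$, mean zero,
and covariance $cI_d$ with $c>0$.
\item \textbf{Generator.}
The weighted Laplacian
$D_pu=\Delta_\M u+\nabla_\M\log p\cdot\nabla_\M u$
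is self-adjoint in $L^2(p)$, with discrete spectrum.
\item \textbf{Positive pairs.}
$Z$ and $Z'$ are the states at times $0$ and $t>0$ of the stationary diffusion
generated by $D_p$.
Thus both have law $p$, and $\E[u(Z')\mid Z]=(Tu)(Z)$ with $T=e^{tD_p}$.
\end{enumerate}
\end{assumption}

Because $\M$ is connected, the kernel of $D_p$ consists of the constants.
Let $\lambda_1$ be the least positive eigenvalue of $-D_p$, let $E_1$ be its
eigenspace, and put $\rho=e^{-\lambda_1t}$.

\subsection{The Learner}

The learner applies an encoder $f$ to observations $g(Z)$, where $g$ has a
measurable left inverse.
Choosing $f$ is therefore the same as choosing a measurable map
$h=f\circ g:\M\to\M$.
Call $h$ \emph{feasible} if $h(Z)\sim p$.
A \emph{minimizer} is a feasible map that minimizes
\[
\Loss(h)=\E\,|h(Z')-h(Z)|^2
\]
among feasible maps.
The reference value for the loss is
\[
\Loss_\star=2dc\,(1-\rho).
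\]

\section{Main Results}

The statements below are Definition~4.1 and Theorems~4.2--4.4 of
\citet{nicollier2026}.
Appendix~\ref{app:proofs} proves the theorems in full.

\begin{definition}[Linearly admissible world]
The pair $(\M,p)$ is \emph{linearly admissible at scale $\lambda>0$} when it
has the following three properties.
\begin{enumerate}
\item \textbf{Density compatibility.}
$p(z)\propto e^{-\lambda|z|^2/2}$ on $\M$.
\item \textbf{Geometric compatibility.}
$\Delta_\M z=-\lambda z^\perp$, with $z^\perp$ the normal part of the position
vector.
\item \textbf{Spectral ordering.}
$\lambda_1=\lambda$ and $E_1=\operatorname{span}\{z_1,\dots,z_d\}$.
\end{enumerate}
\end{definition}

\paragraph{Necessary conditions.}
The first theorem deduces admissibility from linear recovery at the reference
loss.

\begin{restatable}[Converse characterization]{theorem}{thmconverse}
\label{thm:converse}
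Suppose that $\dim E_1=d$, that the minimum of $\Loss$ over feasible maps is
attained and equals $\Loss_\star$, and that all minimizers are linear.
Then $(\M,p)$ is linearly admissible at scale $\lambda_1$.
\end{restatable}

\paragraph{Sufficient conditions.}
The second is the recovery guarantee itself.

\begin{restatable}[Forward linear identifiability]{theorem}{thmforward}
\label{thm:forward}
In a linearly admissible world, $h$ is a minimizer if and only if $h(z)=Qz$ for
some $Q\in O(d)$ with $Q(\M)=\M$.
\end{restatable}

No continuity or invertibility is assumed of $h$.

\paragraph{Approximate recovery.}
The third converts excess loss into distance from a linear or orthogonal map.
Let $\lambda_{\mathrm{nl}}$ be the least eigenvalue of $-D_p$ above
$\lambda_1$, and put $\rho_{\mathrm{nl}}=e^{-\lambda_{\mathrm{nl}}t}$.

\begin{restatable}[Approximate linear identifiability]{theorem}{thmapprox}
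\label{thm:approx}
In a linearly admissible world, let $h$ be feasible with
$\Loss(h)\le\Loss_\star+\varepsilon$, and put
$\eta=\varepsilon/[2(\rho-\rho_{\mathrm{nl}})]$.
Then some $A\in\R^{d\times d}$ and $Q\in O(d)$ satisfy
\[
\|h-Az\|^2\le\eta,
\qquad
\|h-Qz\|^2\le\eta+\eta^2/c .
\]
The first bound is sharp at the spectral level, that is, over centered maps
$\M\to\R^d$ with covariance $cI_d$.
\end{restatable}

\section{Why One Square Is Enough}\label{sec:why}

The principle of \citet{fan1951} bounds a sum of quadratic forms over an
orthonormal family.
It is the right tool when orthogonality forces the family to occupy several
eigenspaces.
Here all $d$ outputs fit inside $E_1$, so their orthogonality plays no part in
the lower bound.
We can treat $h$ as one centered vector of known length.
This removes the variational principle and its equality case from both
directions.
Our forward proof also omits the geometric computation that opens the original
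one, since spectral ordering already contains its conclusion.

Two other proofs of Theorem~\ref{thm:forward} can be extracted from earlier
work.
One sets $\varepsilon=0$ in the original stability argument, which splits $h$
into a linear part and a residual and uses the next eigenvalue.
The other adapts the Hermite expansion of \citet{klindt2026} to an eigenbasis
of $D_p$ and examines the coefficients of $h$.
Both are short, and the saving in length over them is small.
Our argument does use less: it never decomposes $h$, and it needs only the two
facts
\begin{equation}\label{eq:facts}
\|Tu\|\le\rho\|u\|\ \text{ for centered }u,
\qquad\qquad
\ker(T-\rho I)=E_1 .
\end{equation}
Under Assumption~\ref{ass:world}, these are read off from $T=e^{tD_p}$.

In particular, let $(Z,Z')$ be any pair whose marginals both equal a centered
isotropic law $p$ on $\R^d$.
Suppose that its conditional expectation operator satisfies \eqref{eq:facts}
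for some $\rho\in(0,1)$, with $E_1$ replaced by the span of the coordinates.
The same proof shows that the minimizers are the orthogonal maps preserving
$p$.
The pair need not be reversible, and $\rho$ need not be isolated in the
spectrum.

\section{Conclusion}

Exact recovery in admissible worlds reduces to an elementary fact: if a
Hilbert-space contraction $S$ satisfies $\langle h,Sh\rangle=\|h\|^2$, then
$Sh=h$.
Taking $S=T/\rho$ on centered functions gives both directions of the
characterization.
The next eigenvalue is needed only to quantify approximate recovery.
Like the original theorems, these results concern the population loss with
exact distribution matching.

\appendix

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{The square}

We first check \eqref{eq:facts}.
The operator $T$ is diagonal in an orthonormal eigenbasis of $-D_p$.
Its entry on the constants is $1$.
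Every other entry has the form $e^{-\mu t}$ with $\mu\ge\lambda_1$, so it lies
in $(0,\rho]$ and equals $\rho$ exactly on $E_1$.

\begin{lemma}\label{lem:square}
Every feasible $h$ has $\Loss(h)\ge\Loss_\star$, with equality if and only if
its components lie in $E_1$.
\end{lemma}

\begin{proof}
A feasible $h$ is centered with $\|h\|^2=dc$, and stationarity gives
$\Loss(h)=2\|h\|^2-2\langle h,Th\rangle$.
Expand the square and use $\|Th\|\le\rho\|h\|$:
\[
\|Th-\rho h\|^2
\;\le\;2\rho^2\|h\|^2-2\rho\langle h,Th\rangle
\;=\;\rho\,\bigl(\Loss(h)-\Loss_\star\bigr).
\]
Hence $\Loss(h)\ge\Loss_\star$, and equality forces $Th=\rho h$.
Conversely, $Th=\rho h$ makes the middle expression zero.
By \eqref{eq:facts}, this equation says that the components of $h$ lie in
$E_1$.
\end{proof}

\subsection{Proof of the converse characterization}

\thmconverse*

\begin{proof}
Take a minimizer $h=Az$.
Its covariance is $cAA^\top=cI_d$, so $z=A^\top h$.
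By Lemma~\ref{lem:square}, the coordinates $z_i$ lie in $E_1$.
They are $d$ nonzero orthogonal functions, so they span it.
This is spectral ordering.

Since $z$ is smooth, the eigenvalue equation $D_pz=-\lambda_1z$ holds
pointwise.
The gradient $\nabla_\M z_i$ is the tangent part of the $i$th standard basis
vector.
Hence $D_pz=\Delta_\M z+\nabla_\M\log p$ and
$z=z^\perp+\nabla_\M(|z|^2/2)$, which gives
\[
0=D_pz+\lambda_1z
=\bigl(\Delta_\M z+\lambda_1z^\perp\bigr)
+\nabla_\M\Bigl(\log p+\frac{\lambda_1}{2}|z|^2\Bigr).
\]
The first summand is normal to $\M$, because $\Delta_\M z$ is the sum of the
ambient accelerations of geodesics in orthonormal directions.
The second is tangent, so both vanish.
The first then gives geometric compatibility.
The second gives density compatibility, since $\M$ is connected.
\end{proof}

\subsection{Proof of forward linear identifiability}

\thmforward*

\begin{proof}
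The identity is feasible and $E_1=\operatorname{span}\{z_1,\dots,z_d\}$.
By Lemma~\ref{lem:square}, the minimizers are therefore exactly the feasible
linear maps.

If $Qz$ is feasible, its covariance is $cQQ^\top=cI_d$, so $Q\in O(d)$.
As $Q$ preserves $p$, it preserves the support of $p$.
That support is $\M$, because $\M$ is closed in $\R^d$ and the density is
positive.
Conversely, an orthogonal $Q$ with $Q(\M)=\M$ preserves Riemannian volume and
$|z|$, so it is feasible by density compatibility.
\end{proof}

\subsection{Proof of approximate linear identifiability}

\thmapprox*

\begin{proof}
Take a singular value decomposition $\E[h(Z)Z^\top]=c\,USV^\top$, with
$U,V\in O(d)$ and $S=\operatorname{diag}(s_1,\dots,s_d)$, $s_i\ge0$.
Put
\[
x=V^\top z/\sqrt c,\qquad y=U^\top h/\sqrt c .
\]
The $x_i$ form an orthonormal basis of $E_1$.
Each $y_i$ is centered with norm one, and
$\langle y_i,x_j\rangle=s_i\delta_{ij}$.
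Thus $y_i$ has squared norm $s_i^2\le1$ in $E_1$, and the remaining $1-s_i^2$
lies in eigenspaces of $T$ with eigenvalue at most $\rho_{\mathrm{nl}}$.
Since $U$ does not change the loss,
\[
\varepsilon\ge\Loss(h)-\Loss_\star
=2c\sum_i\bigl(\rho-\langle y_i,Ty_i\rangle\bigr)
\ge2c\,(\rho-\rho_{\mathrm{nl}})\sum_i(1-s_i^2).
\]
Set $A=USV^\top$ and $Q=UV^\top$.
Then
\begin{align*}
\|h-Az\|^2&=c\sum_i\|y_i-s_ix_i\|^2=c\sum_i(1-s_i^2)\le\eta,\\
\|h-Qz\|^2&=c\sum_i\|y_i-x_i\|^2
=c\sum_i(1-s_i^2)+c\sum_i(1-s_i)^2\le\eta+\eta^2/c .
\end{align*}
The last step holds because the numbers $1-s_i$ are nonnegative and sum to at
most $\sum_i(1-s_i^2)\le\eta/c$.

This argument used only the mean and covariance of $h$.
For sharpness in that class, let $\phi$ be a unit eigenfunction for
$\lambda_{\mathrm{nl}}$, fix $0\le s<1$, and take
\[
h=\bigl(sz_1+\sqrt{c(1-s^2)}\,\phi,\;z_2,\dots,z_d\bigr).
\]
This map is centered with covariance $cI_d$.
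Its squared distance from the linear maps is $c(1-s^2)$, and its excess loss is
exactly $2(\rho-\rho_{\mathrm{nl}})\,c(1-s^2)$.
\end{proof}

\end{document}
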